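# Morrison-type Algorithms and the Shifted Penalty: The Cost of Aggregating Constraints

Claude

*Autonomous unpublished manuscript*

Morrison-type algorithms see the constraints only through one scalar violation $g$, whereas the shifted penalty technique sees them separately. This paper measures what is lost.

For equalities and inequalities with a Lipschitz Jacobian and uniformly independent gradients, only logarithmic factors are lost. A randomized method projects a point near the feasible set to accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ gradients of $g$, whatever the numbers of variables and constraints.

For well-conditioned affine constraints with values in a general cone, the loss is exponential in high dimension. The shifted penalty needs $O(\log(1/\varepsilon))$ evaluations, while order $\varepsilon^{-1/2}$ evaluations of $g$ are necessary and sufficient. The lower bound covers deterministic methods, and randomized methods with bounded queries.

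## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\ \text{ subject to }\ c_i(x)=0,\ i\in\mathcal E,\quad c_i(x)\le 0,\ i\in\mathcal I, \tag{1}$$

with $x\in R^n$, $m$ constraints and nonempty feasible set $X_0$. For $v\in R^m$ let $v^+$ have entries $v_i$ on $\mathcal E$ and $\max(v_i,0)$ on $\mathcal I$. Put

$$g(x)=\tfrac12\|c^+(x)\|^2 . \tag{2}$$

The method of Morrison [12], as generalized by Kurcyusz and Majchrzak [9], minimizes functionals $\psi(f(x)-M)+\varphi(g(x))$. SUMT [5] minimizes $f+\omega g$ for growing weights $\omega$. Call a method *aggregated* if it learns about the constraints only by evaluating $g$ and its derivatives. This includes SUMT and every Morrison-type algorithm, with any exponents, updating rule and local inner solver. The shifted penalty technique [16] is not aggregated, since it keeps a separate shift for each constraint.

The authors of [9] reported that Morrison-type algorithms outperform SUMT and appear comparable with the shifted penalty. They also noted that earlier comparisons with SUMT disagreed. Behind these observations lies a question about information: can any aggregated method match the shifted penalty? The obstacle is that $\nabla g$ vanishes on $X_0$. The single constraint $g\le0$ therefore has no Kuhn-Tucker vector unless $\nabla f$ vanishes at the solution.

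Published complexity bounds suggest a negative answer. For convex programs, the bounds for penalty schemes are powers of $1/\varepsilon$ [13]. So are those for minimizing $f$ over the minimizers of a black-box convex $g$ [18]. With nonconvex constraints, penalty methods reach $\varepsilon$-stationarity in about $\varepsilon^{-3}$ gradients [6, 10], under regularity conditions weaker than ours. The unconstrained exponent is 2 [3].

Luenberger [11] exploited the two clusters in the spectrum of the penalty Hessian, and related ideas appear in [4, 8]. These arguments need a fixed subspace or manifold of stiff directions. With many inequalities, that subspace changes at every scale. The lower bounds of [15] use ill-conditioned constraints and apply equally to methods with multipliers.

The present paper shows that the answer depends on the cone which defines the constraints.

For (1), with a Lipschitz Jacobian and uniform linear independence, the multiplier iteration can be reconstructed from $\nabla g$ alone near $X_0$ (Theorem 1). Convexity and strict complementarity are not needed. Given a feasible starting point and a smooth objective with bounded gradient, this yields $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ gradients for nonconvex programs, and a polylogarithmic bound for strongly convex ones (Theorem 2).

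For general cones no such reconstruction exists (Theorem 3). In the worst case no Morrison-type algorithm improves on the order of SUMT, even with Hessians, and the shifted penalty is exponentially faster.

Arithmetic is exact throughout. The algorithm of Section 3 is not one of those in [9], and no claim is made about its numerical performance.

## 2. Properties of the Functional $g(\cdot)$

Let $c$ be continuously differentiable with Jacobian $J$, so that $\nabla g=J^Tc^+$. Norms are Euclidean norms or the induced operator norms. A subscript $W$ selects the rows in an index set $W$. The following hypotheses involve constants $R>0$ and $\sigma\in(0,1]$.

(H1) Within distance $R$ of $X_0$, we have $\|J(x)\|\le1$ and $\|J(x)-J(x')\|\le\|x-x'\|/R$.

(H2) If $x\in X_0$ and $\|c_W(x)\|\le R$, then $\|J_W(x)^T\mu\|\ge\sigma\|\mu\|$ for all $\mu$.

By compactness, both hold after scaling $c$ if $X_0$ is bounded, $J$ is locally Lipschitz, and the active gradients are independent at each feasible point.

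Example 1. Let $F:R^n\to R^n$ have a 1-Lipschitz derivative with singular values in $[1/2,1]$. The $2n$ constraints $(\pm F_i(x)-1)/\sqrt2\le0$ satisfy (H1) (H2) with $R=1/2$ and $\sigma=1/3$ for every $n$. Indeed, a set $W$ as in (H2) contains no opposite pair.

THEOREM 1. For each $\sigma$ there is $r\in(0,1)$ with the following property. Suppose (H1) (H2) hold, $\operatorname{dist}(p,X_0)\le rR$, $0<\varepsilon\le R/2$ and $0<\beta<1$. Then $p$ has a unique nearest point in $X_0$. Algorithm D below finds it to accuracy $\varepsilon$, with probability at least $1-\beta$, using

$$O\big(\sigma^{-4}\log^2(R/\varepsilon)\big)$$

evaluations of $\nabla g$. If $c\in C^2$ and $\nabla^2g$ is also available, $O(\sigma^{-2}\log(R/\varepsilon))$ evaluations suffice with probability one. The constants in both bounds are absolute.

Call $\bar x\in X_0$ an *$\varepsilon$-Kuhn-Tucker point* if $\|\nabla f(\bar x)+J(\bar x)^T\lambda\|\le\varepsilon$ for some $\lambda$ with $\lambda_i\ge0$ and $\lambda_ic_i(\bar x)=0$ on $\mathcal I$.

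THEOREM 2. Suppose (H1) (H2) hold and a point $x_0\in X_0$ is given. Let $\nabla f$ be $L$-Lipschitz, with $\|\nabla f\|\le G$ within distance $R$ of $X_0$. For $0<\varepsilon\le1/2$, an aggregated method achieves the following with probability at least $1-\beta$.

(i) If $f(x_0)-\inf_{X_0}f\le\Delta$, it comes within $\varepsilon$ of an $\varepsilon$-Kuhn-Tucker point. It uses $O(\varepsilon^{-2})$ gradients of $f$ and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ gradients of $g$.

(ii) If $X_0$ is convex and $f$ is $\kappa$-strongly convex, it comes within $\varepsilon$ of the solution. It uses $O(\log(1/\varepsilon))$ gradients of $f$ and $O(\log^3(1/\varepsilon))$ gradients of $g$.

The constants depend only on $\sigma,R,L,G$ and on $\Delta$ or $\kappa$.

Two lemmas prepare the proofs, which are completed in Section 3.

Replacing $c(x)$ by $c(Rx)/R$, we take $R=1$. Let $\Lambda\le1/4$ be a small constant depending only on $\sigma$, and set $r=\sigma\Lambda$. Fix a nearest point $x^*$ to $p$, and write $A=J(x^*)$ and $c^*=c(x^*)$. By (H2) there is a multiplier $\lambda^*$ with

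$$p-x^*=A^T\lambda^*,\qquad \lambda^*=(\lambda^*+c^*)^+,\qquad\|\lambda^*\|\le\Lambda. \tag{3}$$

Fix a scale $\delta\le\Lambda$ and an increment $\tau\le\delta$. Until the end of Lemma 3, the constants in $O(\cdot)$ depend only on $\sigma$. They do not depend on $\Lambda$, which is chosen last to meet finitely many smallness conditions.

We use the following terms.

- A point is *near* if it lies within $\rho=40\delta/\sigma^2$ of $x^*$. We assume $\rho\le\sigma/2$.
- A point $a$ is an *anchor* if $|c_i(a)|>\tau$ for all $i\in\mathcal I$.
- To *perturb* a point is to add an independent random vector, uniform in the ball of radius $\delta^2$.

Let $Z(a)=\mathcal E\cup\{i\in\mathcal I:c_i(a)>0\}$, and let $D_a$ be its diagonal indicator matrix. Thus $c^+(a)=D_ac(a)$. Define $H_a0=0$ and

$$H_ah=\frac{\|h\|}{\tau}\Big[\nabla g\Big(a+\tau\frac{h}{\|h\|}\Big)-\nabla g(a)\Big].$$

LEMMA 1. Let $a$ be a near anchor. Then

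(i) $\|c^+(a)\|\le\rho$, $\ \|D_ac^*\|\le\|a-x^*\|$, and $\nabla g(a)=A^Tc^+(a)+O(\delta^2)$;

(ii) $H_ah=A^TD_aAh+O(\delta\|h\|)$.

Moreover, if the ball of radius $\delta^2$ about $x$ consists of near points, then a perturbation of $x$ fails to be an anchor with probability at most $2mn\tau/(\sigma\delta^2)$.

Proof. We have $(c^*)^+=0$, and $|c_i^*|\le|c_i(a)-c_i^*|$ for $i\in Z(a)$. Together with (H1), this gives (i).

For (ii) take $\|h\|=1$ and $a_1=a+\tau h$. Since $a$ is an anchor, $Z(a_1)=Z(a)$. Therefore

$$\nabla g(a_1)-\nabla g(a)=J(a_1)^TD_a\big(c(a_1)-c(a)\big)+\big(J(a_1)-J(a)\big)^Tc^+(a).$$

On the segment $[a,a_1]$ we have $\|J-A\|\le2\rho$. So the first term is within $4\rho\tau$ of $\tau A^TD_aAh$, and the second has norm at most $\rho\tau$.

Finally, suppose $|c_i|\le\tau$ somewhere in the ball. Then $|c_i^*|\le1$, so $\|\nabla c_i(x^*)\|\ge\sigma$ by (H2). In the direction of this gradient, $c_i$ increases at rate at least $\sigma/2$ throughout the ball. Each line in that direction therefore meets $\{|c_i|\le\tau\}$ within the ball in length at most $4\tau/\sigma$. The ratio of the central cross-section of the ball to its volume is at most $n/(2\delta^2)$. It remains to sum over $i$. ∎

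For near anchors $a,b$ let $W=Z(a)\cup Z(b)\cup\{i:c_i^*=0\}$. Lemma 1 (i) gives $\|c_W^*\|\le2\rho\le1$, so

$$\sigma^2I\preceq A_WA_W^T\preceq I. \tag{4}$$

An aggregated method cannot see a vector of $R^m$, but it can hold the image of that vector under $A^T$. For $\delta^2\le e\le\delta^{3/2}$, call $v\in R^n$ an *$e$-image* of $\mu\in R^m$ if

$$\|\mu\|=O(\delta),\qquad v=A^T\mu+O(e).$$

Let $S_{ab}(v)$ be the result of $\ell=\lceil2\sigma^{-2}\ln(1/\delta)\rceil$ steps of

$$h_0=0,\qquad h_{j+1}=h_j+\tfrac12(v-H_ah_j-H_bh_j),$$

and put $T_{ab}(v)=2H_bS_{ab}(v)$. Each operation costs $O(\ell)$ gradients of $g$.

LEMMA 2. Let $a,b$ be near anchors, let $Z=Z(a)\cup Z(b)$, and let $\Lambda$ be small enough.

(i) Suppose $\mu$ is supported in $Z$ and $v$ is an $e$-image of $(D_a+D_b)\mu$. Then $h=S_{ab}(v)$ satisfies
$$\|h\|\le\|\mu\|/\sigma+\delta,\qquad (Ah-\mu)_Z=O(e).$$

(ii) Suppose $\mu$ is supported in $Z(a)$ and $v$ is an $e$-image of $\mu$. Then $T_{ab}(v)$ is an $e$-image of $D_b\mu$.

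Part (ii) erases chosen coordinates of a vector which is never seen. It is a version of the Anderson-Duffin formula for the intersection of two projections [1].

Proof. Let $B=A^T(D_a+D_b)A$, and let $V$ be the range of $A_Z^T$. By (4), $B$ has spectrum in $[\sigma^2,2]$ on $V$, and it vanishes on $V^\perp$. Let $\bar h\in V$ solve $A_Z\bar h=\mu_Z$. Then $\|\bar h\|\le\|\mu\|/\sigma$ and $v=B\bar h+O(e)$. By Lemma 1 (ii),

$$h_{j+1}-\bar h=(I-\tfrac12B)(h_j-\bar h)+\xi_j,\qquad \xi_j=O(e+\delta\|h_j\|).$$

As long as $\|h_j\|\le2\|\bar h\|+\delta$, we have $\xi_j=O(e)$. For small $\Lambda$,

$$\ell\cdot O(e)=O\big(\delta^{3/2}\ln(1/\delta)\big)\le\delta/2 .$$

Since $\|I-\frac12B\|\le1$, induction shows that the bound on $h_j$ holds for all $j\le\ell$.

The component of $h_\ell-\bar h$ in $V^\perp$ has norm at most $\delta/2$, and $A_Z$ annihilates it. The component in $V$ has norm at most

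$$(1-\sigma^2/2)^\ell\|\bar h\|+2\sigma^{-2}\,O(e)=O(e).$$

This proves (i).

For (ii), put $\mu'=\mu-\frac12D_b\mu$. Then $(D_a+D_b)\mu'=\mu$ and $2D_b\mu'=D_b\mu$. Applying (i) to $\mu'$, and then Lemma 1 (ii), gives $T_{ab}(v)=A^TD_b\mu+O(e)$. ∎

## 3. Convergence

The iteration to be imitated is the classical dual gradient step [2],

$$\lambda\leftarrow\big(\lambda+c(p-A^T\lambda)\big)^+ .$$

We move to a point where the relevant constraints equal a scaled copy of the vector in brackets. There $g$ itself takes the positive part. The scaling keeps the move short, so curvature does little harm. Other constraints become violated by accident, and Lemma 2 (ii) erases them.

Algorithm D. Start with $\delta=\Lambda$, $w=0$, and $a$ a perturbation of $p$. While $\delta>\varepsilon/2$, put $\theta=\delta/\Lambda$ and perform the following steps.

1. Perturb $p-w$ to obtain $u$, and compute
$$v_0=\theta w-(1-\theta)\big[\nabla g(a)+H_a(u-a)\big],\qquad v_1=v_0+T_{au}(v_0),$$
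$$v_2=-(1-\theta)\big[\nabla g(u)-T_{ua}(\nabla g(u))\big].$$
2. Perturb $u+S_{au}(v_1+v_2)$ to obtain $b$.
3. Perturb $u+S_{au}\big(T_{ab}(v_1)+T_{ub}(v_2)\big)$ to obtain $a'$.
4. Compute $v_3=T_{a'b}(\nabla g(a'))$, $\ v_4=T_{a'a}(v_3)$, and
$$w'=\theta^{-1}\big[v_4+T_{a'u}(v_3-v_4)\big].$$
5. Replace $(a,w,\delta)$ by $(a',w',\delta')$, where $\delta'=(1-\sigma^2/2)\delta$.

The output is $p-w$.

Call the state $(a,w,\delta)$ *valid* if $a$ is an anchor and there is $\lambda=\lambda^+$, supported in $Z(a)$, such that

$$\|\lambda-\lambda^*\|\le\delta,\qquad\|w-A^T\lambda\|\le\sqrt\Lambda\,\delta,\qquad\|a-x^*\|\le24\delta/\sigma. \tag{5}$$

LEMMA 3. Let $\Lambda$ be small enough, depending only on $\sigma$. If the state is valid and $u,b,a'$ are anchors, then these points are near and the next state is valid.

Proof. Put

$$y=c(u),\qquad z=\lambda+y,\qquad P=D_a+D_u-D_aD_u,\qquad Q=D_bP,\qquad e=\delta^2/\sqrt\Lambda .$$

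Then $\delta^2\le e\le\delta^{3/2}$, $\ e/\theta=\sqrt\Lambda\,\delta$ and $\theta\|\lambda\|\le2\delta$. By (3) and (5),

$$u-x^*=-A^T(\lambda-\lambda^*)+O(\sqrt\Lambda\,\delta),\qquad\|y-c^*\|\le\|u-x^*\|\le2\delta. \tag{6}$$

*The ideal step contracts.* Outside $Z(a)\cup Z(u)$ we have $\lambda_i=0$ and $y_i\le0$. Hence $\lambda$, $\lambda^*$ and $z^+$ are supported in the set $W$ formed from $a$ and $u$ as in (4). By (6) and (H1),

$$z-(\lambda^*+c^*)=(I-AA^T)(\lambda-\lambda^*)+O(\sqrt\Lambda\,\delta).$$

Restrict this to $W$ and take positive parts. Using (3) and (4), we obtain

$$\|z^+-\lambda^*\|\le(1-\sigma^2)\delta+O(\sqrt\Lambda\,\delta). \tag{7}$$

*Steps 1 and 2.* By Lemma 1, the vectors $\nabla g(u)$ and $\nabla g(a)+H_a(u-a)$ are $\delta^2$-images of $D_uy$ and $D_ay$. By (5), $\theta w$ is an $e$-image of $\theta\lambda$. Define

$$\mu_0=\theta\lambda-(1-\theta)D_ay,\qquad \mu_2=-(1-\theta)(I-D_a)D_uy,$$
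$$\mu=\mu_0+\mu_2=\theta Pz-Py .$$

By Lemma 2 (ii), $v_1$ and $v_2$ are $e$-images of $(I+D_u)\mu_0$ and $\mu_2$. These vectors are supported in $Z(a)$ and $Z(u)$ respectively, and their sum is $(D_a+D_u)\mu$.

Lemma 1 (i), (5) and (6) give $\|Py\|\le28\delta/\sigma$, so $\|\mu\|\le30\delta/\sigma$. Lemma 2 (i) now gives $\|b-x^*\|\le34\delta/\sigma^2$, so $b$ is near. It also gives $PA(b-u)=\mu+O(e)$. Since $c(b)=y+A(b-u)+O(\delta^2)$, we get

$$Pc(b)=\theta(Pz+\xi),\qquad \xi=O(\sqrt\Lambda\,\delta). \tag{8}$$

*Step 3.* The point $b$ may be too far away to serve as the next anchor. This step moves only the constraints selected by $Q$, and we first show that they have little slack.

Let $Q_{ii}=1$ and $c_i^*\ne0$. Then $c_i^*<0$, $\lambda_i^*=0$ and $c_i(b)>0$. So (8) yields

$$0<-c_i^*<(\lambda_i-\lambda_i^*)+(y_i-c_i^*)+\xi_i .$$

For small $\Lambda$ we have $\|\xi\|\le\delta$. Hence $\|Qc^*\|\le4\delta$ and $\|Qy\|\le6\delta$. It follows that $D_b\mu=\theta Q\lambda-(1-\theta)Qy$ has norm at most $8\delta$.

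By Lemma 2 (ii), $T_{ab}(v_1)+T_{ub}(v_2)$ is an $e$-image of $(D_a+D_u)D_b\mu$. Lemma 2 (i) gives

$$\|a'-x^*\|\le12\delta/\sigma\le24\delta'/\sigma,$$

and, as in (8),

$$Qc(a')=\theta(Qz+\xi'),\qquad\xi'=O(\sqrt\Lambda\,\delta). \tag{9}$$

*Step 4.* Define $\lambda'=\theta^{-1}Qc^+(a')$. This vector has the required signs and is supported in $Z(a')$. Compare it with $z^+$ coordinate by coordinate.

- If $Q_{ii}=1$, then $|\lambda_i'-z_i^+|\le|\xi_i'|$ by (9).
- If $P_{ii}=1$ and $Q_{ii}=0$, then $i\in\mathcal I$ and $c_i(b)\le0$. So $\lambda_i'=0$, and $0\le z_i^+\le|\xi_i|$ by (8).
- If $P_{ii}=0$, both entries vanish.

Thus $\lambda'=z^++O(\sqrt\Lambda\,\delta)$. By (7), $\|\lambda'-\lambda^*\|\le\delta'$ for small $\Lambda$.

Finally, $\nabla g(a')$ is a $\delta^2$-image of $c^+(a')$. Three applications of Lemma 2 (ii) show that $\theta w'$ is a $\delta^2$-image of

$$\big(D_a+D_u(I-D_a)\big)D_bc^+(a')=\theta\lambda' .$$

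The error in $w$ does not enter this estimate. Consequently

$$\|w'-A^T\lambda'\|=O(\delta^2/\theta)=O(\Lambda\delta)\le\sqrt\Lambda\,\delta'$$

for small $\Lambda$.

Lemma 2 was used nine times, starting from the fixed constants in (5). One choice of $\Lambda$ therefore serves for all iterations. ∎

Proof of Theorem 1. The number of iterations is at most $k=\lceil2\sigma^{-2}\ln(2/\varepsilon)\rceil$. Choose

$$\tau=\frac{\beta\sigma\varepsilon^2}{8mn(3k+1)} .$$

At most $3k+1$ points are perturbed. If all earlier ones are anchors, the estimates in Lemma 3 show that the next perturbation ball consists of near points. By Lemma 1, all the perturbed points are anchors with probability at least $1-\beta$.

On this event the initial state is valid with $\lambda=0$, so every state is valid. At termination, (3) and (5) give

$$\|p-w-x^*\|\le2\delta\le\varepsilon .$$

Each iteration uses at most $18\ell$ gradients in its nine solves, and a bounded number of others. This proves the first bound.

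The algorithm does not depend on which nearest point was called $x^*$. Taking $\beta<1/2$ and letting $\varepsilon\to0$ proves uniqueness.

If $c\in C^2$, then with probability one no inequality constraint vanishes at a perturbed point. There $\nabla^2g$ exists and satisfies Lemma 1 (ii), as one sees by letting $\tau\to0$. With Hessians in place of the maps $H_a$, each iteration needs only three new evaluations. ∎

Proof of Theorem 2. We return to general $R$ and use the standard inexact projected gradient method. Let

$$\alpha=\min\{1/(2L),\ rR/(2G)\},\qquad p_k=x_k-\alpha\nabla f(x_k).$$

Let $\bar x_{k+1}$ be the projection of $p_k$, and let $x_{k+1}$ be its approximation by Algorithm D, with accuracy $\varepsilon'\le\min\{\varepsilon,rR/2\}$. Put $\bar x_0=x_0$. Then $\operatorname{dist}(p_k,X_0)\le rR$, so Theorem 1 applies. The failure probability is divided equally among the calls, which affects only $\tau$.

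(i) Require also $\varepsilon'\le\alpha\varepsilon/100$, and stop when $\|x_{k+1}-x_k\|\le\alpha\varepsilon/4$. Write

$$d_k=\bar x_{k+1}-\bar x_k,\qquad p_k=\bar x_k-\alpha\nabla f(\bar x_k)+e_k,\qquad\|e_k\|\le2\varepsilon' .$$

From $\|p_k-\bar x_{k+1}\|\le\|p_k-\bar x_k\|$ and the smoothness of $f$,

$$f(\bar x_{k+1})\le f(\bar x_k)-\frac{\|d_k\|^2}{4\alpha}+\frac{2\varepsilon'\|d_k\|}{\alpha}.$$

Before stopping, $\|d_k\|\ge0.23\,\alpha\varepsilon$, so each step lowers $f$ by at least $\alpha\varepsilon^2/200$. This bounds the number of steps.

At the last step $\|d_k\|\le0.27\,\alpha\varepsilon$. If $\lambda$ is the multiplier of the projection, then

$$\nabla f(\bar x_{k+1})+J(\bar x_{k+1})^T\lambda/\alpha=\nabla f(\bar x_{k+1})-\nabla f(\bar x_k)+(e_k-d_k)/\alpha .$$

The right side has norm at most $\varepsilon$.

(ii) The exact step is a contraction with factor $1-\alpha\kappa$, whose fixed point is the solution $\hat x$. Since $\|x_0-\hat x\|\le G/\kappa$,

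$$\|x_k-\hat x\|\le(1-\alpha\kappa)^kG/\kappa+\varepsilon'/(\alpha\kappa).$$

Take $\varepsilon'\le\alpha\kappa\varepsilon/2$. ∎

## 4. Cone Constraints

The shifted penalty applies to any closed convex cone $K$ [16]. Consider the problems

$$\text{minimize }\tfrac12\|x-p\|^2\ \text{ subject to }\ c(x)=Ax-d\in K, \tag{10}$$

where $\frac14I\preceq AA^T\preceq4I$ and $\operatorname{dist}(p,X_0)\le1$. Denote the solution by $x^*$, and put

$$g(x,\vartheta)=\tfrac12\operatorname{dist}^2(c(x)+\vartheta,K),\qquad g(x)=g(x,0).$$

If $K$ is the nonpositive orthant, Theorem 1 applies to $c/2$ with any $R$. In that case $O(\log^2(1/\varepsilon))$ gradients of $g$ suffice. The next theorem shows that this fails for other cones.

THEOREM 3. For the class (10) the following hold.

(i) The shifted penalty iteration with one gradient step per shift,
$$x_{k+1}=p-\tfrac14\nabla_xg(x_k,\vartheta_k),\qquad\vartheta_{k+1}=\nabla_\vartheta g(x_k,\vartheta_k),$$
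started from $x_0=p$, $\vartheta_0=0$, satisfies $\|x_k-x^*\|\le4(15/16)^k$.

(ii) SUMT, with doubling weights and Nesterov's inner solver, finds $x^*$ to accuracy $\varepsilon\le1$ with $O(\varepsilon^{-1/2})$ gradients of $g$.

(iii) Let $q\ge1$. For every deterministic aggregated method making at most $q$ evaluations, there is a problem (10) with $n=4q+1$ and polyhedral $K$ on which its output $\hat x$ satisfies
$$\|\hat x-x^*\|>\frac1{16q^2}.$$
This holds even if the method knows $K,d,p$ and each evaluation reveals the germ of $g$. For randomized methods whose queries and output are confined to $\|x\|\le B$, it holds with probability at least $9/10$, provided $n$ is large enough in terms of $q$ and $B$.

Part (iii) uses the following problems.

Example 2. Let $N=2q$, $\ \eta=\frac12N^{-3/2}$ and $\zeta=N^{-7/2}/100$. With $e_i$ the unit vectors of $R^N$, define

$$k_i=(1+i\eta^2,\ \eta e_i)\in R^{1+N},\qquad K=\{z:\langle k_i,z\rangle\le0,\ 1\le i\le N\}.$$

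Write $x=(s,y)\in R\times R^{n-1}$. For orthonormal vectors $v_1,\dots,v_N$ in $R^{n-1}$, put

$$Ax=\big(s,\ (\langle v_i,y\rangle-i\eta s)_{i\le N}\big),\qquad d=\big(0,\ (i\zeta)_{i\le N}\big),\qquad p=(1,0).$$

The matrix $A$ differs from one with orthonormal rows by at most $\eta N^{3/2}=1/2$ in norm. Also $0\in X_0$. So the problem belongs to the class (10).

The terms $i\eta^2s$ cancel in the constraints, which read

$$l_i(x):=\langle k_i,c(x)\rangle=s+\eta(\langle v_i,y\rangle-i\zeta)\le0 .$$

They do not cancel in $g$. The polar cone of $K$ is generated by the $k_i$, so

$$g(x)=\max_{\nu\ge0}\Big\{\sum_i\nu_il_i(x)-\tfrac12t(\nu)^2-\tfrac12\eta^2\|\nu\|^2\Big\},\qquad t(\nu)=\sum_i(1+i\eta^2)\nu_i. \tag{11}$$

Let $g_k$ be the same maximum with $\nu_i=0$ for $i>k$. It depends only on $v_1,\dots,v_k$.

LEMMA 4. If $|\langle v_i,y\rangle|<\zeta/2$ for all $i\ge k$, then $g=g_k$ in a neighbourhood of $x=(s,y)$.

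Proof. The hypothesis is an open condition, and it gives $l_i(x)\le l_k(x)$ for $i>k$. Let $\nu$ attain $g_k(x)$. Optimality in the coordinate $k$, together with $\nu_k\le t(\nu)$, gives

$$l_k(x)\le(1+k\eta^2)\,t(\nu)+\eta^2\nu_k\le\big(1+(k+1)\eta^2\big)\,t(\nu).$$

For $i>k$, the partial derivative of the expression in (11) is therefore

$$l_i(x)-(1+i\eta^2)\,t(\nu)\le0 .$$

By concavity, $\nu$ attains the full maximum. ∎

Hiding one direction per query is the usual device in oracle lower bounds [7]. There, the amount of smoothing is fixed in advance. Here the method controls it through $s$. The new feature is that the factors $1+i\eta^2$ separate the pieces in proportion to the smoothing, however large the method makes it.

Proof of Theorem 3. Let $\Pi$ be the projection onto the polar cone of $K$. Since $A$ is surjective, there is a multiplier with

$$x^*=p-A^T\lambda^*,\qquad\lambda^*=\Pi(\lambda^*+c(x^*)/4),\qquad\|\lambda^*\|\le2 .$$

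(i) With $\lambda_k=\vartheta_k/4$, the iteration reads $x_k=p-A^T\lambda_k$ and $\lambda_{k+1}=\Pi(\lambda_k+c(x_k)/4)$. It contracts with factor $\|I-AA^T/4\|\le15/16$.

(ii) Let $x_\omega$ minimize $\frac12\|x-p\|^2+\omega g(x)$. Then $x_\omega=p-A^T\lambda_\omega$, where $\lambda_\omega=\omega\Pi(c(x_\omega))$. The vector $\lambda_\omega$ is normal to $K$ at $c(x_\omega)-\lambda_\omega/\omega$, and $\lambda^*$ is normal to $K$ at $c(x^*)$. With $h=\lambda_\omega-\lambda^*$, monotonicity of the normal cone gives

$$\|A^Th\|^2\le-\langle h,\lambda_\omega\rangle/\omega\le\|h\|\,\|\lambda^*\|/\omega\le4\|A^Th\|/\omega .$$

Hence $\|x_\omega-x^*\|\le4/\omega$.

On a convex function with $L$-Lipschitz gradient, $j$ steps of Nesterov's method leave a gap of at most $4LD^2/j^2$, where $D$ is the initial distance to the minimizer [14]. Our functional is 1-strongly convex with $L=1+4\omega$. So $O(\sqrt\omega)$ steps reduce the distance to $x_\omega$ by a factor of 14.

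Take $\omega=1,2,4,\dots$, starting from $p$, which is within 5 of $x_1$. A point within $1/\omega$ of $x_\omega$ is within $7/\omega$ of $x_{2\omega}$. So every stage ends within $1/\omega$ of its minimizer. Stop when $5/\omega\le\varepsilon$, and sum the costs of the stages.

(iii) We use Example 2. If $\zeta$ were zero, the solution would be

$$x^\circ=\Big(1-\gamma,\ -\frac{\eta\gamma}{N}\sum_iv_i\Big),\qquad\gamma=\frac1{1+\eta^2/N}\ge0.98 .$$

Indeed, all constraints are active there, with multipliers $\gamma/N$. The true feasible set is a translate of this one by a vector of norm at most $\zeta N^{3/2}$. Since the identity minus a convex projection is nonexpansive, $\|x^*-x^\circ\|\le\zeta N^{3/2}$.

We may assume that the method makes exactly $q$ evaluations. Answer its $k$-th query with the germ of $g_k$. Denote the queries by $x_k=(s_k,y_k)$, $k\le q$, and the output by $x_{q+1}$. Then $x_k$ depends only on $v_1,\dots,v_{k-1}$ and the random bits. Suppose that

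$$|\langle v_i,y_k\rangle|<\zeta/2\qquad\text{whenever } k\le q+1,\ i\ge k. \tag{12}$$

By Lemma 4, all answers agree with those of the true $g$. The $N/2$ directions $v_{q+1},\dots,v_N$ then give

$$\|x_{q+1}-x^*\|\ge\sqrt{N/2}\Big(\frac{\eta\gamma}N-\frac\zeta2\Big)-\zeta N^{3/2}\ge(0.34-0.02)N^{-2}>\frac1{16q^2}.$$

For a deterministic method, choose the $v_i$ successively. Take each one orthogonal to its predecessors and to all $y_k$ with $k\le\min(i,q+1)$. This is possible in dimension $n-1=4q$, and it ensures (12).

For a randomized method, choose a uniformly random orthonormal frame, as in [17]. Given $v_1,\dots,v_{k-1}$, each $v_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-1-N$. By Chebyshev's inequality and a union bound, (12) fails with probability at most

$$\frac{4N^2B^2}{\zeta^2(n-1-N)} .$$

This is at most $1/10$ for large $n$. Averaging over the frame gives a fixed problem with the stated property. ∎

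Two questions remain open. We have not shown that the extra logarithm in the gradient bound of Theorem 1 is necessary. Also, the cone of Example 2 is special, and neither theorem settles nonlinear second-order cone or semidefinite constraints.
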